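# Sharp Noise Thresholds for the Rényi Differential Privacy of Lévy-Driven SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed noise has been proposed as a substitute for Gaussian noise in private optimization. The available Rényi differential privacy (RDP) guarantees for pure-jump SDEs concern rotationally invariant $\alpha$-stable noise with $\alpha>1$, and they rest on hypotheses about the unknown densities of the algorithm. We determine exactly which symmetric Lévy processes make the final state of noisy gradient flow private for all losses with bounded gradients. For losses that are fixed during training, some noise level suffices if and only if the characteristic exponent grows at least linearly. In particular, Cauchy noise is private. For losses that may vary in time, the criterion is an integral test, which Cauchy noise fails. Above each threshold, the RDP guarantee has the Gaussian form $\mathcal O(\beta T/n^2)$, for orders $\beta$ up to a multiple of the sample size $n$. Below it, there is no privacy guarantee of any kind. The proofs rely on a principle that turns a linear estimate for the Fokker–Planck equation into exponential tails for the privacy loss. It also yields time-uniform guarantees that are linear in $\beta$, without a functional inequality.

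## 1. Introduction

**Setup.** Let $S=(z_1,\dots,z_n)$ be a dataset and let $\ell_t(w,z)$, $w\in\mathbb R^d$, be a loss. We call the loss *static* if it does not depend on the time $t$. Time-varying losses cover schedules, reweighting and changing data augmentation. With $\widehat{\mathcal R}_S(t,w)=n^{-1}\sum_i\ell_t(w,z_i)$, we study the algorithm that releases only the final state $W_T$ of

$$dW_t=-\nabla\widehat{\mathcal R}_S(t,W_t)\,dt+dL_t .\tag{1}$$

Here $L$ is an arbitrary symmetric Lévy process, with $\mathbb E e^{i\xi\cdot L_t}=e^{-t\psi(\xi)}$, and $W_0$ is independent of $L$ and of the data.

If $L$ has a nondegenerate Brownian part, Girsanov's theorem shows that the whole trajectory is private. For pure-jump noise, even two constant drifts give mutually singular trajectories, so privacy must come from hiding the path. We ask for which noises this works. The answer depends on two numbers:

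$$c_\psi:=\liminf_{|\xi|\to\infty}\frac{\psi(\xi)}{|\xi|},\qquad J_\psi:=\int_1^\infty\frac{\rho\,d\rho}{(1+\psi_*(\rho))^2},\quad\text{where }\psi_*(\rho):=\inf_{|\xi|\ge\rho}\psi(\xi).$$

**Related works.** For Gaussian noise, the privacy of the last iterate has been studied through contraction (Feldman et al., 2018; Altschuler and Talwar, 2022), logarithmic Sobolev inequalities (Chourasia et al., 2021), and contraction of the hockey-stick divergence on bounded domains (Asoodeh and Diaz, 2023). For stable noise, Zawacki and Abed (2025) treat a single release, and Şimşekli et al. (2024) prove total variation guarantees for SGD on dissipative losses.

Our starting point is the work of Dupuis et al. (2025). They compute the time derivative of the Rényi divergence along (1) for general symmetric Lévy noise. For pure-jump noise, they deduce RDP bounds in the rotationally invariant $\alpha$-stable case with $\alpha\in(1,2)$. These bounds assume upper and lower estimates on derivatives of the likelihood ratio. Their time-uniform bounds also assume a fractional Poincaré inequality and are quadratic in $\beta$. The authors leave open both the regularity hypotheses and the quadratic dependence.

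In stochastic analysis, comparing $\psi(\xi)$ with $|\xi|$ is classical for the solvability of equations with bounded drift (Tanaka et al., 1974; Kurenok, 2007). Fournier and Printems (2010) give sufficient conditions for a density to exist. Rényi bounds require more, namely control of a density from below. Two-sided heat kernel estimates provide this for rotationally invariant stable noise with $\alpha>1$ (Bogdan and Jakubowski, 2007), but they are not available for general Lévy measures. Singularity at a fixed time and square-integral tests have precedents for second-order equations (Fabes and Kenig, 1981; Fabes et al., 1984).

### 1.1 Contributions

- For static losses, privacy holds at some noise level if and only if $c_\psi>0$ (Theorem 7).
- For time-varying losses, it holds if and only if $J_\psi<\infty$ (Theorem 8). In both theorems the Lévy measure may be anisotropic, singular or atomic, and it need not have any moments.
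- Both positive results follow from a general estimate for the hockey-stick divergence (Theorem 5), which needs no lower bound on densities.
- We obtain time-uniform bounds $\mathcal O(\beta/n^2)$ for every noise with $J_\psi<\infty$ when the state is periodically projected (Theorem 9). Under a gradient estimate we obtain them with universal constants, hence without dependence on the dimension for strongly convex losses and stable noise (Theorem 10 and Corollary 11).

Neither criterion depends on the large jumps. Whether a heavy-tailed SDE is private is therefore decided by the small-scale activity of its noise.

| Noise | Static losses | Time-varying losses |
|---|---|---|
| Nondegenerate $\alpha$-stable, $1<\alpha\le2$ | private | private |
| $\psi\asymp\lvert\xi\rvert\log^\gamma\lvert\xi\rvert$ at infinity, $\gamma>1/2$ | private | private |
| Same, $0<\gamma\le1/2$ | private | no guarantee |
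| Cauchy, Student | private at a large enough noise level | no guarantee |
| $\alpha$-stable with $\alpha<1$, Laplace, compound Poisson | no guarantee | no guarantee |

*Table 1: Worst-case privacy of (1) over losses with bounded gradients. Noises are named after the law of $L_1$.*

**Organization of the paper.** Section 2 collects background. Section 3 contains the hockey-stick estimate and the two thresholds, and Section 4 the time-uniform bounds. The longer proofs are in the appendix.

**Notations.** We write $Y_+$, $Y_-$ and $|Y|$ for the positive part, negative part and variation of a measure. The ball of radius $R$ around $x$ is $B_R(x)$. Total variation is normalized so that $\mathrm{TV}\le1$. Constants $C$ may change from line to line.

## 2. Preliminaries

### 2.1 Background on differential privacy

Two datasets are neighbors, $S\simeq S'$, if they differ in one entry. For $\beta>1$, let

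$$\mathrm E_\beta(\mu,\mu')=\int\Big(\frac{d\mu}{d\mu'}\Big)^\beta d\mu',\qquad \mathrm R_\beta=\frac{\log \mathrm E_\beta}{\beta-1},$$

both infinite unless $\mu\ll\mu'$. An algorithm is $(\beta,\kappa)$-RDP if its output laws on neighbors satisfy $\mathrm R_\beta\le\kappa$. The divergence $\mathrm R_\beta$ is nondecreasing in $\beta$, and RDP bounds add under adaptive composition (Mironov, 2017).

For finite measures, define the hockey-stick divergence and the tail of the privacy loss by

$$\mathrm H_\lambda(\mu,\mu')=\int d(\mu-e^\lambda\mu')_+,\qquad \pi_\lambda(\mu,\mu')=\mu\Big(\log\frac{d\mu}{d\mu'}>\lambda\Big),$$

where $d\mu/d\mu'=\infty$ on the singular part. Thus $(\lambda,\delta)$-DP means $\mathrm H_\lambda\le\delta$ on neighbors. The divergence $\mathrm H_\lambda$ is jointly convex, weakly lower semicontinuous, and does not increase under post-processing. Since $(\mu-e^\lambda\mu')_+=(1-e^\lambda d\mu'/d\mu)_+\,\mu$, we have for $0<\theta\le1$

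$$\mathrm H_\lambda\le\int_\lambda^\infty\pi_u\,du,\qquad \mathbf 1_{\{\log d\mu/d\mu'>\lambda+\theta\}}\,\mu\le\frac2\theta(\mu-e^\lambda\mu')_+ .\tag{2}$$

**Definition 1.** Two finite measures are *$s$-close* if $\mathrm H_\lambda(\mu,\mu')$ and $\mathrm H_\lambda(\mu',\mu)$ are at most $se^{-\lambda/s}$ for all $\lambda\ge0$.

Closeness implies truncated concentrated privacy in the sense of Bun et al. (2018).

**Lemma 2.** *If two probability measures are $s$-close and $1<\beta\le1/(2s)$, then $\mathrm E_\beta\le1+3\beta(\beta-1)s^2$. In particular, $\mathrm R_\beta\le3\beta s^2$.*

*Proof.* Letting $\lambda\to\infty$ shows that the measures are equivalent. Taylor's formula for $v\mapsto v^\beta$ at $v=1$ gives the known identity (see Sason and Verdú, 2016)

$$\mathrm E_\beta-1=\beta(\beta-1)\int_0^\infty\Big(e^{(\beta-1)\lambda}\mathrm H_\lambda(\mu,\mu')+e^{-\beta\lambda}\mathrm H_\lambda(\mu',\mu)\Big)d\lambda .$$

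The integral is at most $2s^2+s^2$. ∎

### 2.2 Symmetric Lévy processes

The exponent has the form $\psi(\xi)=\frac12\xi^\top\Sigma\xi+\int(1-\cos\xi\cdot y)\,\nu(dy)$. It is continuous, and $\psi(k\xi)\le k^2\psi(\xi)$ for integers $k$. The generator of $L$ multiplies $e^{i\xi\cdot w}$ by $-\psi(\xi)$.

Write $L=L^\circ+Z$, where the compound Poisson process $Z$ collects the jumps larger than one and is independent of $L^\circ$. The exponents of $L$ and $L^\circ$ differ by a bounded function. Removing $Z$ therefore changes neither $c_\psi$ nor the finiteness of $J_\psi$.

**Lemma 3.** *If $J_\psi<\infty$, then $c_\psi=\infty$. If $c_\psi>0$, let $\xi_j$ maximize $|\xi|$ on $\{\psi\le2^j\}$ for $j\ge0$, and put $a_j=2^{-j}|\xi_j|$. Then $(a_j)$ is bounded, $\psi(\xi_j)=2^j<\psi(2\xi_j)$, and*

$$J_\psi<\infty\iff\sum\nolimits_j a_j^2<\infty .$$

*Proof.* Since $\psi_*$ is nondecreasing, the part of $J_\psi$ over $[\rho/2,\rho]$ is at least $\frac38\rho^2(1+\psi_*(\rho))^{-2}$. This proves the first claim.

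If $c_\psi>0$, the set $\{\psi\le2^j\}$ is compact with radius $\mathcal O(2^j)$. The properties of $\xi_j$ follow from maximality and continuity. Moreover, $\psi_*(\rho)\le2^j$ exactly when $\rho\le|\xi_j|$. Hence

$$\sum_ja_j^2=\int_0^\infty2\rho\sum_{j\ge0}4^{-j}\mathbf 1_{\{\psi_*(\rho)\le2^j\}}\,d\rho ,$$

and the inner sum is comparable to $(1+\psi_*(\rho))^{-2}$. ∎

## 3. Privacy Thresholds for Lévy-Driven SDEs

### 3.1 Setup and assumptions

A *drift* is a bounded Borel vector field $b(t,w)$ that is Lipschitz in $w$, uniformly in $t$. The Lipschitz property only ensures that solutions exist and are unique. No bound below depends on the Lipschitz constant.

**Assumption 1.** For every $z$, the field $\nabla\ell_t(w,z)$ is a drift bounded by $G>0$.

The positive results under Assumption 1 do not use that these fields are gradients, so they also apply to clipped gradients. The sensitivity is

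$$\mathcal S_g=\sup_{t,w,z,z'}|\nabla\ell_t(w,z)-\nabla\ell_t(w,z')|.$$

The drifts of two neighboring datasets differ by at most $\varepsilon=\mathcal S_g/n$. We denote the corresponding solutions by $W$ and $W'$, and we seek the guarantee

$$\mathrm R_\beta\big(\mathrm{Law}(W_T),\mathrm{Law}(W_T')\big)\le C\,\frac{\beta\,T\,\mathcal S_g^2}{n^2}\qquad\text{for all }S\simeq S',\ \ T\ge1,\ \ 1<\beta\le\frac n{C\mathcal S_g}.\tag{3}$$

Brownian noise with a linear loss attains this order in $\beta$, $T$ and $n$.

### 3.2 Hockey-stick computations

Fix $\tau>0$, a starting point $x$, and a reference field $b^0\in\mathcal C^1(\mathbb R^d;\mathbb R^d)$ with bounded derivative. We take $b^0=0$ except in the proof of Theorem 10. Let $P_t$ be the semigroup of $dX=b^0(X)dt+dL$, and let $Q=(0,\tau)\times\mathbb R^d$.

For a drift $V$, let $p_t^V$ be the law of $X_t$, where $dX=(b^0+V)dt+dL$ and $X_0=x$. Let $p^V=p_t^V(dy)\,dt$, a measure on $Q$, and let $q=p^0$. For a vector measure $F$ on $Q$, define

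$$\langle\mathcal KF,\varphi\rangle=\int_Q\Big(\int_s^\tau\nabla P_{t-s}\varphi_t(y)\,dt\Big)\cdot F(ds,dy),\qquad\varphi\in\mathcal C_c^\infty(Q).$$

Duhamel's formula reads

$$p^V=q+\mathcal K(Vp^V).\tag{4}$$

To see this, let $\Phi_{s,t}$ be the reference stochastic flow. Subtracting $L$ turns both equations into ordinary differential equations. Hence $s\mapsto\varphi_t(\Phi_{s,t}(X_s))$ is absolutely continuous, with derivative $\nabla(\varphi_t\circ\Phi_{s,t})(X_s)\cdot V(s,X_s)$. Taking expectations gives (4), because $\Phi_{s,t}$ is independent of $X_s$.

By a *lattice* we mean a Banach space $\mathcal X$ of signed Radon measures on $Q$ such that $|Y|\le|Y'|$ and $Y'\in\mathcal X$ imply $Y\in\mathcal X$ and $\|Y\|\le\|Y'\|$. For vector measures we set $\|F\|=\|\,|F|\,\|$. If $\|\mathcal KF\|\le K\|F\|$ for all $F$ and $|V|\le1/(2K)$, then $U\mapsto U-\mathcal K(VU)$ has an inverse on $\mathcal X$ of norm at most $2$.

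**Definition 4.** A lattice $\mathcal X$ is *$K$-admissible* if:

1. $q\in\mathcal X$ and $\|\mathcal KF\|\le K\|F\|$ for all $F$;
2. for every Borel field $V$ with $|V|\le1/(2K)$, the solution $U^V\in\mathcal X$ of $U=q+\mathcal K(VU)$ is nonnegative, and it equals $p^V$ when $V$ is a drift.

In all our applications, the second condition follows from the first (Lemma 12). The next theorem thus requires only a linear estimate.

**Theorem 5 (Exponential decay of the hockey-stick divergence).** *Let $\mathcal X$ be $K$-admissible. Let $b,b'$ be drifts with $|b'|\le1/(4K)$ and $|b-b'|\le\varepsilon$, and suppose that $\theta:=8K\varepsilon\in(0,1]$. Then*

$$\big\|(p^b-e^\lambda p^{b'})_+\big\|\le\theta\,2^{-\lambda/\theta}\,\|q\|,\qquad\lambda\ge0 .$$

The idea is the following. Where $p^b$ lies well below $e^\lambda p^{b'}$, the extra flux $(b-b')p^b$ is a bounded multiple of the difference $p^b-e^\lambda p^{b'}$. There it acts on the difference as one more drift, and a drift cannot turn negative mass into positive mass.

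*Proof.* Write $p=p^b$, $p'=p^{b'}$ and $Y^\lambda=p-e^\lambda p'$. Both drifts are bounded by $1/(2K)$, so $p,p'\in\mathcal X$ and $\|p\|\le2\|q\|$. By (4),

$$Y^\lambda=(1-e^\lambda)q+\mathcal K(b'Y^\lambda)+\mathcal K\big((b-b')p\big).\tag{5}$$

At $\lambda=0$ this gives $\|Y^0\|\le2K\varepsilon\|p\|\le\theta\|q\|/2$.

Now let $\lambda\ge\theta$, and identify measures with their densities with respect to $p+p'$. We have

$$(e^\theta-1)p=e^\theta Y^{\lambda-\theta}-Y^\lambda\le e^\theta Y_+^{\lambda-\theta}+Y_-^\lambda .$$

Put $p_1=\min\{p,\,Y_-^\lambda/(e^\theta-1)\}$ and $p_2=p-p_1$. Then

$$0\le p_1\le\frac1\theta Y_-^\lambda,\qquad0\le p_2\le\frac2\theta Y_+^{\lambda-\theta}.$$

The first bound gives $(b-b')p_1=VY^\lambda$ for a Borel field $V$ with $|V|\le\varepsilon/\theta=1/(8K)$. Hence (5) becomes

$$Y^\lambda-\mathcal K\big((b'+V)Y^\lambda\big)=(1-e^\lambda)q+\mathcal K\big((b-b')p_2\big).$$

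Since $|b'+V|\le1/(2K)$, we can invert the left side. We obtain $Y^\lambda=(1-e^\lambda)U^{b'+V}+E$, with

$$\|E\|\le2K\varepsilon\|p_2\|\le\tfrac12\|Y_+^{\lambda-\theta}\|.$$

The term $(1-e^\lambda)U^{b'+V}$ is nonpositive, so $Y^\lambda_+\le|E|$. Therefore $\|Y_+^\lambda\|\le\frac12\|Y_+^{\lambda-\theta}\|$. As $Y_+^\lambda$ is nonincreasing in $\lambda$, iteration yields $\|Y_+^\lambda\|\le2^{-\lfloor\lambda/\theta\rfloor}\theta\|q\|/2$. ∎

The iteration over levels is in the spirit of John and Nirenberg (1961). With suitable lattices, it gives privacy over one unit of time.

**Proposition 6.** *There is $c_d>0$, depending only on $d$, with the following property. Let $b^0=0$ and $\tau=3$, and let $b,b'$ be drifts bounded by $G$ with $|b-b'|\le\varepsilon$. In each case below there is $C=C(\psi,G)$ such that the conclusion holds for every starting point whenever $0<C\varepsilon\le1$.*

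*(a) If $G<c_dc_\psi$, then the measures $p^b$ and $p^{b'}$ on $Q$ are $C\varepsilon$-close.*

*(b) If $G<c_dc_\psi$ and $b,b'$ do not depend on time, then $p_T^b$ and $p_T^{b'}$ are $C\varepsilon$-close for all $T\in[1,2]$.*

*(c) If $J_\psi<\infty$, then $p_T^b$ and $p_T^{b'}$ are $C\varepsilon$-close for all $T\in[1,2]$.*

*Proof.* See Appendix B.1. ∎

### 3.3 Differential privacy for static losses

We say that *privacy fails at time $T$* for a class of losses if, for every $G>0$ and $n\ge1$,

$$\sup\ \mathrm{TV}\big(\mathrm{Law}(W_T),\mathrm{Law}(W_T')\big)=1 .$$

The supremum is over neighbors $S\simeq S'$ of size $n$ and losses in the class that satisfy Assumption 1. This rules out every $(\lambda,\delta)$-DP guarantee with $\lambda<\infty$ and $\delta<1$, and hence every finite RDP guarantee, for that class.

**Theorem 7.** *Let $L$ be a symmetric Lévy process.*

*(i) If $G<c_dc_\psi$, then there is $C=C(\psi,G)$ such that (3) holds for every static loss satisfying Assumption 1.*

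*(ii) If $c_\psi=0$, then privacy fails for static losses at almost every time $T>0$.*

*Proof.* For (i), split $[0,T]$ into $\lfloor T\rfloor$ intervals with lengths in $[1,2]$. By Proposition 6(b) and Lemma 2, the two transition laws over each interval satisfy $\mathrm R_\beta\le3\beta(C\varepsilon)^2$ for $\beta\le1/(2C\varepsilon)$, from any common starting point. Composition gives (3). Part (ii) is proved in Appendix B.2. ∎

Replacing $L$ by $\sigma L$ multiplies $c_\psi$ by $\sigma$. So for a given $G$, some noise level ensures privacy exactly when $c_\psi>0$. If $c_\psi=\infty$, every noise level does.

### 3.4 Differential privacy for time-varying losses

**Theorem 8.** *Let $L$ be a symmetric Lévy process.*

*(i) If $J_\psi<\infty$, then for every $G$ there is $C=C(\psi,G)$ such that (3) holds for every loss satisfying Assumption 1.*

*(ii) If $J_\psi=\infty$, then privacy fails for time-varying losses at almost every $T>0$. If in addition $c_\psi>0$, it fails at every $T>0$.*

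*Proof.* Part (i) follows from Proposition 6(c) by the same composition argument. Part (ii) is proved in Appendix B.3. ∎

The square in $J_\psi$ has a simple explanation. At about $2^{-j}$ time units before the release, one data point can shift the Fourier mode $\xi_j$ of the output by an amount of order $\varepsilon a_j$. The signals from different scales are nearly orthogonal, so their squares add. For Cauchy noise $a_j$ is constant, and the total signal is unbounded.

Both negative results also apply to noisy gradient descent with small steps. For our counterexamples the Euler scheme converges in law, and total variation is lower semicontinuous. Below the thresholds, no guarantee can therefore be uniform in the step size.

## 4. Extension to Time-Uniform Guarantees

### 4.1 Arbitrary losses with periodic projection

**Theorem 9.** *Suppose that $J_\psi<\infty$ and that Assumption 1 holds. Let $\mathcal C$ be a compact convex set of diameter $D$ containing $W_0$. Run (1), and project the state onto $\mathcal C$ at every integer time. There is $C=C(\psi,G,D)$ such that, for all integers $T\ge1$,*

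$$\mathrm R_\beta\big(\mathrm{Law}(W_T),\mathrm{Law}(W_T')\big)\le C\,\frac{\beta\,\mathcal S_g^2}{n^2},\qquad1<\beta\le\frac n{C\mathcal S_g}.$$

*Proof.* See Appendix B.4. ∎

### 4.2 Dimension-free guarantees

The next result allows unbounded gradients and uses no projection. It shows that an integrable gradient estimate, the usual route to a total variation bound, already implies an RDP bound.

**Theorem 10.** *Let the loss be static and $\mathcal C^2$, with bounded Hessian and $\mathcal S_g<\infty$. Suppose that, for every dataset $S$, the semigroup $P^S_t$ of (1) satisfies*

$$\|\nabla P_t^Sf\|_\infty\le k(t)\|f\|_\infty\quad\text{for }f\in\mathcal C_c^\infty(\mathbb R^d),\qquad K:=\int_0^\infty k(t)\,dt<\infty .$$

*Then, for all $T>0$,*

$$\mathrm R_\beta\big(\mathrm{Law}(W_T),\mathrm{Law}(W_T')\big)\le432\,\frac{\beta K^2\mathcal S_g^2}{n^2},\qquad1<\beta\le\frac n{24K\mathcal S_g}.$$

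*Proof.* Take $\tau>T$, $b^0=-\nabla\widehat{\mathcal R}_{S'}$, $b'=0$ and $b=\nabla\widehat{\mathcal R}_{S'}-\nabla\widehat{\mathcal R}_S$. Let $\mathcal Y$ be the finite measures on $Q$. Let $\mathcal X$ be the measures $Y_t(dy)dt$ with finite norm $\operatorname{ess\,sup}_t|Y_t|(\mathbb R^d)$. We have

$$|\langle\mathcal KF,\varphi\rangle|\le\int_Q\int_s^\tau k(t-s)\|\varphi_t\|_\infty\,dt\ |F|(ds,dy),$$

so $\mathcal K$ has norm at most $K$ on both spaces. By Lemma 12, $\mathcal X$ is $K$-admissible, and $\|q\|_{\mathcal X}=1$.

If the range of $\beta$ is nonempty, then $\theta=8K\varepsilon\le1$. Theorem 5 gives $\mathrm H_\lambda(p^b_t,p^{b'}_t)\le\theta2^{-\lambda/\theta}$ for almost every $t$. This extends to all $t$ by lower semicontinuity, and to random $W_0$ by joint convexity. Exchanging $S$ and $S'$ shows that the output laws are $12K\varepsilon$-close, since $8/\log2<12$. Lemma 2 concludes. ∎

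**Corollary 11.** *Let the loss be static, $\mathcal C^2$ and $m$-strongly convex, with bounded Hessian and $\mathcal S_g<\infty$. Let $\psi(\xi)=\sigma^\alpha|\xi|^\alpha+\sigma_2^2|\xi|^2$, with $\alpha\in(1,2)$, $\sigma>0$ and $\sigma_2\ge0$. Then Theorem 10 holds with $K=C_\alpha\sigma^{-1}m^{1/\alpha-1}$, where $C_\alpha$ depends only on $\alpha$. In particular, for $\beta$ in the stated range and uniformly in $T$ and $d$,*

$$\mathrm R_\beta\le432\,C_\alpha^2\,\frac{\beta\,\mathcal S_g^2}{n^2\sigma^2m^{2-2/\alpha}} .$$

*Proof.* The stable part of $L$ is a Brownian motion run with the clock $\sigma^2\mathsf S_t$, where $\mathsf S$ is an $\alpha/2$-stable subordinator whose law depends only on $\alpha$. For such noise, plus any independent process, and an $m$-dissipative drift, Wang and Wang (2014, Theorem 2.1(2)) prove the gradient estimate with

$$k(t)^2=\sigma^{-2}\,\mathbb E\Big(\int_0^te^{2mu}\,d\mathsf S_u\Big)^{-1}.$$

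The integral has the law of $\big(\int_0^te^{\alpha mu}du\big)^{2/\alpha}\mathsf S_1$, and $\mathbb E\,\mathsf S_1^{-1}<\infty$. So $k(t)$ is a multiple of $\sigma^{-1}\big(m/(e^{\alpha mt}-1)\big)^{1/\alpha}$. Integrating, with $\alpha>1$, gives $K$. ∎

## 5. Conclusion

We characterized the symmetric Lévy noises that make gradient flow private, for static and for time-varying losses. In each case, either an RDP bound of Gaussian form holds at a suitable noise level, or a single data point can be detected with probability arbitrarily close to one. The proofs need no assumption on the densities of the algorithm.

**Limitations & future works.** Our positive results concern continuous time, and we do not prove guarantees for the Euler scheme or for mini-batch sampling. The constants in Theorems 7–9 depend on the noise, hence on $d$, and are not optimized. When $0<c_\psi<\infty$, Theorem 7 does not decide whether static losses are also private at small noise levels.

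## Appendix A. Technical Lemmas

Throughout, $r=1+\frac1{2d}$. For $\zeta>0$, let $\mathcal Y_\zeta$ be $L^r(Q)$ with the norm $\|e^{-\zeta t}Y\|_r$.

**Lemma 12 (Positivity).** *Let $\mathcal Y$ be the space of finite measures on $Q$, or let $b^0=0$ and $\mathcal Y=\mathcal Y_\zeta$. If $\mathcal Y$ satisfies condition 1 of Definition 4, then it is $K$-admissible. So is every lattice continuously embedded in $\mathcal Y$ that satisfies condition 1 with the same $K$.*

*Proof.* Let $V$ be a drift with $|V|\le1/(2K)$. We claim that $p^V\in\mathcal Y$, which is clear for finite measures. For $\mathcal Y_\zeta$, convolve (4) in space with a nonnegative mollifier, which commutes with $\mathcal K$. The mollified measure $p^\delta$ belongs to $\mathcal Y_\zeta$, and the mollified flux is bounded by $p^\delta/(2K)$. Hence $\|p^\delta\|\le\|q\|+\frac12\|p^\delta\|$. Weak compactness in $L^r$ proves the claim, and uniqueness then gives $p^V=U^V$.

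Next let $V$ be Borel with $|V|\le1/(2K)$. Choose drifts $V_k$ with the same bound that converge to $V$ almost everywhere for $|U^V|$. By dominated convergence,

$$\|U^V-U^{V_k}\|\le2K\|(V-V_k)U^V\|\to0 .$$

Thus $U^V\ge0$. Finally, a solution in a smaller lattice is also the solution in $\mathcal Y$. ∎

In the rest of this appendix $b^0=0$ and $\tau=3$. For $f$ on $\mathbb R^{1+d}$, define

$$\mathcal Gf(t,\cdot)=\int_0^\infty e^{-\zeta s}P_sf(t-s,\cdot)\,ds,\qquad\Gamma_\zeta=\sup_\xi\frac{|\xi|}{\zeta+\psi(\xi)} .$$

Note that $\limsup_{\zeta\to\infty}\Gamma_\zeta\le1/c_\psi$.

We use the following consequence of transference (Coifman and Weiss, 1977; Clément and Prüss, 1990). Let $e^{-t\Psi}$ be the Fourier transform of a weakly continuous convolution semigroup of sub-probability measures on a Euclidean space, with $\Psi\ne0$ almost everywhere. Then, for $1<u<\infty$ and real $y$, the function $\Psi^{iy}$ is a Fourier multiplier on $L^u$ of norm at most $C_ue^{2|y|}$, where $C_u$ depends only on $u$.

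**Lemma 13.** *There is $C_d$, depending only on $d$, such that*

$$\|\operatorname{div}\mathcal GF\|_r\le C_d\Gamma_\zeta\|F\|_r,\qquad\|\partial_t\mathcal Gf\|_r\le C_d\|f\|_r .$$

The second bound is a case of the maximal regularity theorem of Lamberton (1987). One argument gives both.

*Proof.* Let $\Psi_1,\Psi_2$ be exponents as above, with $|\Psi_1|\le\Gamma|\Psi_2|$. Using principal branches, set $m_z=\Gamma^{-z}\Psi_1^z\Psi_2^{-z}$. For $\operatorname{Re}z\ge0$ we have $|m_z|\le e^{\pi|\operatorname{Im}z|}$, which bounds its multiplier norm on $L^2$. For $\operatorname{Re}z=0$, its norm on $L^u$ is at most $C_u^2e^{4|z|}$.

Take $u=(1+r)/2$, and define $N>1$ by $\frac1r=\frac{1-1/N}u+\frac1{2N}$. Analytic interpolation (Stein, 1956) on $0\le\operatorname{Re}z\le N$ bounds $m_1$ on $L^r$. So $\Psi_1/\Psi_2$ has norm at most $C_r\Gamma$.

The symbol of $\mathcal G$ is $1/\Psi_2$, where $\Psi_2(\omega,\xi)=\zeta+i\omega+\psi(\xi)$ is the exponent of $(t,L_t)$ killed at rate $\zeta$. We conclude by taking the translation exponents $\Psi_1=i\xi_k$ with $\Gamma=\Gamma_\zeta$, and $\Psi_1=i\omega$ with $\Gamma=1$. ∎

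We set $c_d=1/(4C_d)$ and $K=1/(4G)$.

**Lemma 14 (Two admissible lattices).**

*(a) If $G<c_dc_\psi$, then for some $\zeta$ we have $C_d\Gamma_\zeta\le K$, and $\mathcal Y_\zeta$ is $K$-admissible.*

*(b) If $J_\psi<\infty$, then for some $\zeta,c>0$ the norm $\|Y\|_{\mathcal Y_\zeta}+c\,\mathrm N(Y)$ defines a $K$-admissible lattice, where*

$$\mathrm N(Y)=\operatorname*{ess\,sup}_{0<t<3}\ t^\gamma e^{-\zeta t}\|Y_t\|_2,\qquad\gamma=1+d/2 .$$

*In both cases $\zeta$, $c$ and $\|q\|$ depend only on $\psi$ and $G$.*

*Proof.* Since $\psi(\xi)\ge|\xi|/\Gamma_\zeta-\zeta$, Fourier inversion gives $\|q_t\|_\infty\le Ct^{-d}$ for $t<3$. Hence $\|q_t\|_r^r\le Ct^{-1/2}$ and $\|q_t\|_2\le Ct^{-d/2}$, so $q$ belongs to both spaces. Extending $F$ by zero, we have $e^{-\zeta t}\mathcal KF=-\operatorname{div}\mathcal G(e^{-\zeta t}F)$ on $Q$. Lemmas 13 and 12 now give (a).

For (b), take $\zeta=2^M$, and split $(\mathcal KF)_t=-\int_0^t\operatorname{div}P_{t-s}F_s\,ds$ at $s=t/2$.

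For $s<t/2$, define $u>2$ by $\frac1u=\frac1r-\frac12$. The Hölder and Hausdorff–Young inequalities give

$$\|\operatorname{div}P_{t-s}F_s\|_2\le C\big\||\xi|e^{-t\psi/2}\big\|_u\|F_s\|_r\le Ct^{-\gamma}\|F_s\|_r .$$

For $s>t/2$, partition frequency space into the sets $\{2^j\le\zeta+\psi<2^{j+1}\}$, $j\ge M$. On the $j$-th set, $|\xi|\le2^{j+1}a_{j+1}$. The corresponding spectral piece of $e^{-\zeta t}\int_{t/2}^t\operatorname{div}P_{t-s}F_s\,ds$ therefore has $L^2$ norm at most

$$2^{j+1}a_{j+1}\int_{t/2}^te^{-2^j(t-s)}e^{-\zeta s}\|F_s\|_2\,ds\le2a_{j+1}(2/t)^\gamma\,\mathrm N(F).$$

These pieces are orthogonal. Combining the two ranges of $s$,

$$\mathrm N(\mathcal KF)\le C_\zeta\|F\|_{\mathcal Y_\zeta}+2^{\gamma+1}\Big(\sum_{j>M}a_j^2\Big)^{1/2}\mathrm N(F).$$

By Lemma 3, we can choose $M$ so that the last coefficient is at most $K$ and $C_d\Gamma_\zeta\le K/2$. With $c=K/(2C_\zeta)$, the operator $\mathcal K$ has norm at most $K$, and Lemma 12 applies. ∎

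The last lemma says that, for a static drift, the position of the process does not determine the time precisely.

**Lemma 15 (Occupation estimate).** *Let $dX=b(X)dt+dL$ start from any point $x$, where $b$ is a static drift bounded by $G<c_dc_\psi$. Let $f:(0,2)\times\mathbb R^d\to[0,1]$ be Borel, with $\sup_y\int_0^2f(t,y)\,dt\le\delta$. Then*

$$\mathbb E\int_0^2f(t,X_t)\,dt\le C(\psi,G)\,\delta^{1/(d+2)} .$$

*Proof.* We may assume $0<\delta\le1$. Suppose first that $L$ has bounded jumps, so that $\mathbb E|X_t-x|\le C$ for $t\le3$. By Lemma 14(a), $p=p^b$ has norm at most $C$ in $\mathcal Y_\zeta$.

Fix a Lipschitz function $\chi\ge0$ supported in $[0,3]$, with $\chi(t)=t$ on $[0,2]$. Put $g=\chi e^{-\zeta t}p\in L^r(\mathbb R^{1+d})$. Dynkin's formula for $s\mapsto\chi(s)P_{t-s}\varphi(X_s)$ gives

$$g=\mathcal G(\chi'e^{-\zeta t}p)-\operatorname{div}\mathcal G(bg).$$

Let $D_hg=g(\cdot+h,\cdot)-g$. This operator commutes with $\mathcal G$. Because $b$ is static, it also commutes with multiplication by $b$. Lemma 13 yields

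$$\|D_hg\|_r\le C|h|+\tfrac14\|D_hg\|_r ,$$

so $\|\partial_tg\|_r\le C$. Integrating in time, we find $g^*$ with $\|g^*\|_{L^r(\mathbb R^d)}\le C$ and $t\,p(t,y)\le g^*(y)$ almost everywhere on $(0,2)\times\mathbb R^d$.

For $R\ge1$, we treat separately the times $t<1/R$ and the points outside $B_R(x)$. This gives

$$\mathbb E\int_0^2f(t,X_t)\,dt\le\frac CR+R\,\delta\int_{B_R(x)}g^*\le\frac CR+CR^{d+1}\delta .$$

Take $R=\delta^{-1/(d+2)}$.

For general $L$, the process follows the equation driven by $L^\circ$ between the jumps of $Z$. Time translates of $f$, extended by zero, satisfy the same hypothesis. By the strong Markov property, we may apply the bound at time $0$ and at each jump time of $Z$. The number of such times in $(0,2)$ has finite mean. ∎

## Appendix B. Omitted Proofs of the Main Results

### B.1 Proof of Proposition 6

Write $p=p^b$, $p'=p^{b'}$ and $\theta=8K\varepsilon$. Taking $C\ge8K$ ensures $\theta\le1$. The hypotheses are symmetric in $b$ and $b'$, so it suffices to bound $\mathrm H_\lambda$ in one order.

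**Parts (a) and (c).** Let $(\mu,\mu')=(p,p')$ in (a), and $(\mu,\mu')=(p_T,p_T')$ in (c). Suppose first that $L$ has bounded jumps.

By Theorem 5 and Lemma 14, the measure $(\mu-e^\lambda\mu')_+$ has a density of norm at most $C\theta2^{-\lambda/\theta}$, in $L^r$ for (a) and in $L^2$ for (c). In (c), this holds at first for almost every $T\in[1,2]$. It is equivalent to

$$\int\varphi\,d(p_T-e^\lambda p_T')\le C\theta2^{-\lambda/\theta}\|\varphi\|_2\qquad\text{for all }0\le\varphi\in\mathcal C_c(\mathbb R^d).$$

The left side is continuous in $T$, so the bound holds for every $T\in[1,2]$.

The $\mu$-mass of $\{|y-x|\ge R\}$ is at most $C/R$. The second inequality in (2) and Hölder's inequality therefore give

$$\pi_{\lambda+\theta}(\mu,\mu')\le CR^d2^{-\lambda/\theta}+C/R,\qquad R\ge1 .$$

Choosing $R^{d+1}=2^{\lambda/\theta}$ shows that $\pi_\lambda\le Ce^{-\lambda/(C\varepsilon)}$ for all $\lambda\ge0$. The first inequality in (2) then gives $C\varepsilon$-closeness.

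For general $L$, condition on $Z$. The process $X-Z$ solves the equation driven by $L^\circ$ with drift $b(t,y+Z_t)$, and similarly for $b'$. These drifts satisfy the same bounds. So the conditional laws are $C\varepsilon$-close, with $C$ independent of $Z$. Joint convexity of $\mathrm H_\lambda$ removes the conditioning.

**Part (b).** Let $f_\lambda(t,y)$ be $\pi_\lambda$ for the two laws at time $t$ started from $y$. It is Borel, because likelihood ratios of transition kernels have jointly measurable versions. By (a) and (2),

$$\sup_y\int_0^3f_\lambda(t,y)\,dt\le Ce^{-\lambda/(C\varepsilon)} .\tag{6}$$

Fix $T\in[1,2]$. For $t\in(0,1)$, let $\mu_t$ and $\mu_t'$ be the laws of the pair $(X_{T-t},X_T)$ under the two drifts. By the Markov property, their log-likelihood ratio is the sum of those of the two transitions. Hence

$$\pi_\lambda(\mu_t,\mu_t')\le f_{\lambda/2}(T-t,x)+\mathbb Ef_{\lambda/2}(t,X_{T-t}).$$

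Integrate over $t\in(0,1)$. The first term is controlled by (6). For the second, apply Lemma 15 to $(s,y)\mapsto f_{\lambda/2}(T-s,y)\mathbf 1_{\{T-1<s<T\}}$, with $\delta$ given by (6). We obtain

$$\int_0^1\pi_\lambda(\mu_t,\mu_t')\,dt\le Ce^{-\lambda/(C\varepsilon)} .$$

For every $t$, post-processing and (2) give $\mathrm H_\lambda(p_T,p_T')\le\int_\lambda^\infty\pi_u(\mu_t,\mu_t')\,du$. Averaging over $t$ proves (b). ∎

### B.2 Proof of Theorem 7(ii)

Both counterexamples use the data space $\{-1,0,1\}$ and the neighbors $(z,0,\dots,0)$ with $z=\pm1$.

Since $c_\psi=0$, there is a sequence of frequencies $\xi$ with $|\xi|\to\infty$ and $\psi(\xi)/|\xi|\to0$. For each of them, set $\ell(\cdot,0)=0$ and

$$\ell(w,z)=-\frac G{2|\xi|}\big(\xi\cdot w-z\sin(\xi\cdot w)\big),\qquad z=\pm1 .$$

Assumption 1 holds. The phase $\vartheta_t=\xi\cdot W_t \bmod 2\pi$ has drift $v\,g_z(\vartheta_t)$, where $v=G|\xi|/n$ and $g_z(\vartheta)=(1-z\cos\vartheta)/2$.

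Fix $\tau>0$ and an integer $k\ne0$. Dynkin's formula for $e^{ik\vartheta}$ gives

$$\Big|\int_0^\tau\mathbb E\big[g_z(\vartheta_t)e^{ik\vartheta_t}\big]dt\Big|\le\frac{2+\tau k^2\psi(\xi)}{|k|\,v}\longrightarrow0 .$$

Let $m$ be any weak limit point of the measures $\int_0^\tau\mathrm{Law}(\vartheta_t)\,dt$ on the circle. All nonzero Fourier coefficients of $g_zm$ vanish, so $g_zm=c\,d\vartheta$. Since $m$ is finite and $1/g_z$ is not integrable, $c=0$. Hence $m$ is concentrated on $\{\cos\vartheta=z\}$.

It follows that $\int_0^\tau\mathbb P(z\cos\vartheta_t\le0)\,dt\to0$ for both values of $z$. Testing the sign of $\cos(\xi\cdot W_t)$ shows that the total variation distance at time $t$ tends to $1$ in $L^1(0,\tau)$. Its supremum along the sequence is therefore $1$ for almost every $t$. Countably many choices of $G$, $n$ and $\tau$ suffice, so the exceptional null set can be taken independent of them. ∎

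### B.3 Proof of Theorem 8(ii)

If $c_\psi=0$, Theorem 7(ii) applies. Suppose that $c_\psi>0$, and fix $T>0$. By Lemma 3, $\bar a=\sup_ja_j<\infty$ and $\sum_ja_j^2=\infty$. Let $\varepsilon=\min\{G/n,\,1/(8\bar a)\}$.

Choose a finite set $I$ of indices in one residue class modulo $8$, with $2^{-j}<T$ for all $j\in I$. We can make $A:=\sum_{j\in I}a_j^2$ arbitrarily large. Let $t_j=T-2^{-j}$, and define

$$\ell_t(w,z)=\frac{n\varepsilon}{|\xi_j|}\big(1-z\cos(\xi_j\cdot w)\big)\qquad\text{for }t\in[t_j,t_{j+1}),\ j\in I,$$

with $\ell_t=0$ at all other times. Assumption 1 holds. On $[t_j,t_{j+1})$, the drift is $b(t,w)=-z\varepsilon\sin(\xi_j\cdot w)\,\xi_j/|\xi_j|$.

We will recover $z$ as the sign of $h(T,W_T)$, where

$$h(t,w)=\sum_{k\in I}a_ke^{-2^k(T-t)}\cos(\xi_k\cdot w).$$

Since $\psi(\xi_k)=2^k$, the function $h$ is space-time harmonic for $L$. Itô's formula gives

$$h(T,W_T)=h(0,W_0)+M_T+\int_0^T\nabla h\cdot b\,(t,W_t)\,dt ,\tag{7}$$

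where $M$ is a martingale. Here $|h(0,\cdot)|\le\bar a\sum_ke^{-2^kT}$, a bound independent of $I$.

*The martingale term.* The martingale part of $\cos(\xi\cdot W_t)$ has predictable quadratic variation with rate at most $\xi^\top\Sigma\xi+\int|e^{i\xi\cdot y}-1|^2\nu(dy)=2\psi(\xi)$. By the Cauchy–Schwarz inequality,

$$\mathbb EM_T^2\le2\sum_{j,k\in I}a_ja_k\frac{2^{(j+k)/2}}{2^j+2^k}\le2\sum_{j,k\in I}a_ja_k2^{-|j-k|/2}\le CA .$$

*The drift term.* Let $\Theta_j=2^j\int_{t_j}^{t_{j+1}}\sin^2(\xi_j\cdot W_t)\,dt\in[0,\frac12]$. On $[t_j,t_{j+1})$, the term $k=j$ of $h$ contributes at least $\varepsilon a_j^2\Theta_j/e$ to $z\int\nabla h\cdot b\,dt$.

For $k\ne j$, the integrand is at most $\varepsilon a_k^22^ke^{-2^k(T-t)}$ in absolute value. Since $|j-k|\ge8$, we then have $2^k(T-t)\le2^{-8}$ or $2^k(T-t)\ge2^7$. Summing over $j$ and $k$,

$$z\int_0^T\nabla h\cdot b\,dt\ge\frac\varepsilon e\sum_{j\in I}a_j^2\Theta_j-\varepsilon A\,(2^{-8}+e^{-128}).\tag{8}$$

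For $t\in[t_j,t_{j+1}]$, put $y=2^j(t-t_j)\le\frac12$. Dynkin's formula and $\psi(2\xi_j)>2^j$ give

$$\mathbb E[\cos(2\xi_j\cdot W_t)\mid\mathcal F_{t_j}]\le e^{-y}+2a_j\varepsilon y\le1-y/2 ,$$

where $(\mathcal F_t)$ is the filtration of $W$. Hence $\mathbb E[\Theta_j\mid\mathcal F_{t_j}]\ge\int_0^{1/2}\frac y4\,dy=\frac1{32}$. The variables $\Theta_j-\mathbb E[\Theta_j\mid\mathcal F_{t_j}]$ are martingale differences. Their sum with weights $a_j^2$ has variance at most $\bar a^2A$.

*Conclusion.* We have $\frac1{32e}-2^{-8}-e^{-128}>\frac1{200}$. So (7) and (8) give

$$z\,h(T,W_T)\ge\frac{\varepsilon A}{200}-E,\qquad\mathbb E[E^2]\le C(1+A),$$

with $C$ independent of $I$. By Chebyshev's inequality, $\mathbb P(z\,h(T,W_T)>0)\to1$ as $A\to\infty$, for both values of $z$. ∎

### B.4 Proof of Theorem 9

Let $\mathsf P_k$ and $\mathsf P_k'$ be the two transition kernels on $\mathcal C$ from time $k$ to $k+1$, including the projection. By Proposition 6(c), the measures $\mathsf P_k(x,\cdot)$ and $\mathsf P_k'(x,\cdot)$ are $s$-close for every $x$, with $s=C\varepsilon$.

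**Step 1: contraction.** Let $x,y\in\mathcal C$, and let $X$ start from $x$ with drift $b'$. On $[0,1]$, the process $X_t+(1-t)(y-x)$ starts from $y$, has a drift bounded by $G+D$, and ends at $X_1$.

Join this drift to $b'$ through $N$ equal steps of convex combinations, and let $\mu_0,\dots,\mu_N$ be the laws at time one, all started from $y$. For $N=N(\psi,G,D)$ large enough, Proposition 6(c) and Lemma 2 give $\mathrm E_2(\mu_i,\mu_{i+1})\le2$.

By the Cauchy–Schwarz inequality, $\mu_{i+1}(B)\ge\mu_i(B)^2/2$ for every event $B$. So $\mu_0(B)\ge\frac12$ implies $\mu_N(B)\ge2\cdot4^{-2^N}$. With $\eta=4^{-2^N}$, we get

$$\mathrm{TV}\big(\mathsf P_k'(x,\cdot),\mathsf P_k'(y,\cdot)\big)\le1-2\eta\qquad\text{for all }x,y\in\mathcal C .$$

A kernel with this property contracts every $f$-divergence, and in particular $\chi^2$, by the factor $1-2\eta$ (Del Moral et al., 2003).

**Step 2: doubling the order.** We adapt the iteration by which Aida and Stroock (1994) derive exponential moments from a Poincaré inequality. Let $(X_k)$ be the chain with kernels $\mathsf P_k'$, and let $v_k$ be the likelihood ratio of the two laws at time $k$. Put $M_k(\beta)=\mathbb E\,v_k(X_k)^\beta$. For $2\le\beta\le\eta/(4s)$, set

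$$u=v_k(X_k)^{\beta/2},\qquad\Lambda=\Big(\frac{d\mathsf P_k(X_k,\cdot)}{d\mathsf P_k'(X_k,\cdot)}(X_{k+1})\Big)^{\beta/2},\qquad\kappa=3\beta^2s^2 .$$

Jensen's inequality gives $v_{k+1}(X_{k+1})^{\beta/2}\le\mathbb E[u\Lambda\mid X_{k+1}]$ and $\mathbb E[\Lambda\mid X_k]\ge1$. Lemma 2 gives $\mathbb E[\Lambda^2\mid X_k]\le1+\kappa$. Therefore

$$(\mathbb E\,u\Lambda)^2\le(1+\kappa)M_k(\beta/2)^2,\qquad\mathbb E[u^2(\Lambda-1)^2]\le\kappa M_k(\beta).$$

Applying the $\chi^2$ contraction to the law with density $u/\mathbb Eu$ gives

$$\operatorname{Var}\big(\mathbb E[u\mid X_{k+1}]\big)\le(1-2\eta)\big(M_k(\beta)-M_k(\beta/2)^2\big).$$

Write the second moment of $\mathbb E[u\Lambda\mid X_{k+1}]$ as its squared mean plus its variance. In the variance, split $u\Lambda=u+u(\Lambda-1)$ and use $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$. Since $M_k(\beta/2)^2\le M_k(\beta)$, we obtain

$$M_{k+1}(\beta)\le\Big(1-\eta+\frac{2\kappa}\eta\Big)M_k(\beta)+\eta\,M_k(\beta/2)^2 .$$

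Let $M(\beta)=\sup_kM_k(\beta)$. We have $M_0=1$ and $2\kappa/\eta^2\le\frac12$. Induction on $k$ gives $M(\beta)\le M(\beta/2)^2/(1-2\kappa/\eta^2)$, and hence

$$\log M(\beta)\le2\log M(\beta/2)+12\beta^2s^2/\eta^2 .$$

Since $M(1)=1$, iterating gives $\log M(\beta)\le24\beta^2s^2/\eta^2$ when $\beta$ is a power of two. For these orders, $\mathrm R_\beta\le48\beta s^2/\eta^2$ at every integer time. Any $\beta\in(1,\eta/(8s)]$ can be rounded up to a power of two at the cost of a factor of two. ∎

## References

- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 1994.
- J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*, 2022.
- S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv preprint, 2023.
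- K. Bogdan and T. Jakubowski. Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. *Comm. Math. Phys.* 271, 2007.
- M. Bun, C. Dwork, G. Rothblum and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.
- R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- Ph. Clément and J. Prüss. Completely positive measures and Feller semigroups. *Math. Ann.* 287, 1990.
- R. Coifman and G. Weiss. *Transference Methods in Analysis*. AMS, 1977.
- P. Del Moral, M. Ledoux and L. Miclo. On contraction properties of Markov kernels. *Probab. Theory Related Fields* 126, 2003.
- B. Dupuis, M. Gürbüzbalaban, U. Şimşekli, J. Wang, S. Yıldırım and L. Zhu. Rényi differential privacy for heavy-tailed SDEs via fractional Poincaré inequalities. arXiv:2511.15634, 2025.
- E. Fabes, D. Jerison and C. Kenig. Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure. *Ann. of Math.* 119, 1984.
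- E. Fabes and C. Kenig. Examples of singular parabolic measures and singular transition probability densities. *Duke Math. J.* 48, 1981.
- V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
- N. Fournier and J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 2010.
- F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* 14, 1961.
- V. Kurenok. Stochastic equations with time-dependent drift driven by Lévy processes. *J. Theoret. Probab.* 20, 2007.
- D. Lamberton. Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$. *J. Funct. Anal.* 72, 1987.
- I. Mironov. Rényi differential privacy. *IEEE CSF*, 2017.
- I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Trans. Inform. Theory* 62, 2016.
- U. Şimşekli, M. Gürbüzbalaban, S. Yıldırım and L. Zhu. Privacy of SGD under Gaussian or heavy-tailed noise: guarantees without gradient clipping. arXiv:2403.02051, 2024.
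- E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.* 83, 1956.
- H. Tanaka, M. Tsuchiya and S. Watanabe. Perturbation of drift-type for Lévy processes. *J. Math. Kyoto Univ.* 14, 1974.
- F.-Y. Wang and J. Wang. Harnack inequalities for stochastic equations driven by Lévy noise. *J. Math. Anal. Appl.* 410, 2014. Theorem numbering as in arXiv:1212.0405.
- C. Zawacki and E. Abed. Heavy-tailed privacy: the symmetric alpha-stable privacy mechanism. arXiv:2504.18411, 2025.
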